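# Global Convergence of the Sign-Adaptive Hebbian-like Rule for Independent Component Analysis in High Dimensions

Claude

*Autonomous unpublished manuscript*

Hyvärinen and Oja showed that independent components are locally stable for a Hebbian-like rule with practically any non-linearity, if the sign of the learning term is suitably chosen. They also proposed estimating this sign on-line. We prove that the resulting one-unit rule converges globally in high dimensions. With a single annealing schedule, and from every initial point, the weight vector converges to an independent component with a probability that tends to one as the dimension $n$ grows. It is close to its limit after $n^3$ samples. The data are assumed to be exactly whitened. The sources are unskewed, have all moments, follow finitely many fixed distributions, and have an average kurtosis bounded away from zero. The non-linearity is smooth and odd, and is subject only to growth and non-degeneracy conditions. The result does not come from a benign contrast function. For every such non-linearity that is not a polynomial and vanishes only on a null set, we construct sources for which the rule has spurious attractors, both fixed signs fail, and the sign-adaptive rule succeeds.

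*Key words:* Independent Component Analysis, Hebbian learning, global convergence, spurious attractors, stochastic approximation.

## 1 Introduction

### 1.1 Independent Component Analysis

In Independent Component Analysis (ICA), the observed vector is

$$\mathbf x=\mathbf A\mathbf s. \tag{1}$$

The sources $s_1,\dots,s_n$, or independent components (ICs), are mutually independent, with zero mean and unit variance. We take the data to be whitened, so that the unknown matrix $\mathbf A$ is orthogonal. A neuron with unit weight vector $\mathbf w$ has output $y=\mathbf w^T\mathbf x$. It extracts an IC when $\pm\mathbf w$ is a column $\mathbf a_i$ of $\mathbf A$. We write $\kappa_i=E\{s_i^4\}-3$ for the kurtosis of $s_i$, and $\nu$ for a standard Gaussian variable.

### 1.2 Local and Global Convergence of Hebbian-like Rules

Hyvärinen and Oja [7] studied the rule $\Delta\mathbf w\propto\sigma\mathbf x f(y)$, followed by normalization. They proved that $\pm\mathbf a_i$ is stable if $\sigma$ is the sign of $E\{s_if(s_i)-f'(s_i)\}$. Taking $\sigma$ from a running average of $yf(y)-f'(y)$ gave what they called the universal learning rule. Their theorem is local. They conjectured global convergence for sufficiently simple functions $f$, such as monotone ones.

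If the conjecture is read as the absence of spurious attractors, it is false. Wei [14] found spurious solutions of the related FastICA algorithm for the standard non-linearities. Theorem 2 below gives spurious attractors for essentially every non-polynomial $f$.

We show that the universal rule nevertheless converges globally when $n$ is large. Under non-degeneracy conditions, and for unskewed sources with non-zero average kurtosis, it reaches an IC from any initial point with probability tending to one. No monotonicity or convexity is needed.

Section 2 describes the mechanism and earlier work. Section 3 gives the assumptions and the two theorems. Section 4 discusses the learning rate and the limitations, and Section 5 concludes. The proofs are in the appendices.

## 2 Contrast Ascent vs. Sign Adaptation

Let $F'=f$. With a fixed sign, the rule is a stochastic gradient method for $H(\mathbf w)=E\{F(\mathbf w^T\mathbf x)\}$. Global results for such methods rest on the shape of the contrast. Kurtosis has no spurious local maxima [4]. The same holds under convexity or sign conditions that link the contrast to the sources [2,8,11].

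The high-dimensional theory has similar restrictions. Ben Arous, Gheissari and Jagannath [3] assume that the population loss is monotone in the overlap with the target. Ricci, Bardone and Goldt [12] apply this theory to one non-Gaussian direction and obtain recovery from about $n^3$ samples. For $n$ non-Gaussian sources, Li and Jordan [9], following [10], treat the cubic rule with a known sign, equal kurtoses and a random start. Their error bounds take effect at about $n^4$ samples. Diffusion and mean-field descriptions for a fixed number of non-Gaussian sources are given in [1,6,13]. In particular, Basalyga and Rattray [1] identified the scales $n^{-2}$ for the learning rate and $n^3$ for the learning time.

The sign-adaptive rule is not a gradient method for $H$. To see what it does, suppose that the output is one source $s$, with distribution $P$, plus Gaussian noise:

$$y_m=ms+\sqrt{1-m^2}\,\nu .$$

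Define the *profile* of $P$ by

$$h_P(m)=E\{y_mf(y_m)-f'(y_m)\}. \tag{2}$$

Gaussian integration by parts gives

$$h_P(m)=m\,\frac{d}{dm}E\{F(y_m)\}. \tag{3}$$

Thus the statistic that sets the sign measures the slope of the contrast *in the direction of the unknown source*. The averaged motion of $m>0$ is $m'=\sigma(1-m^2)h_P(m)/m$. With a fixed sign, $m$ stops at a local extremum and faces a barrier of constant height. With $\sigma=\operatorname{sign}h_P(m)$, it increases on both sides of that extremum. Only the zero of $h_P$ itself has to be crossed.

Two things remain to be proved. First, the output must take the form $y_m$, although all $n$ sources compete. As in [9,10], one weight wins this competition, and we show that the others remain small. Second, the other sources and the normalization widen each zero into an obstacle of width $O(1/n)$. We show that the sampling noise carries the neuron across it.

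## 3 A Globally Convergent Hebbian-like Rule

### 3.1 The Learning Rule

Let $\mathbf x_1,\mathbf x_2,\dots$ be independent samples from (1). Put $y_t=\mathbf w_t^T\mathbf x_t$ and $\sigma_t=\operatorname{sign}(c_t)$, with either convention at zero. The universal rule of [7] is

$$\mathbf w_{t+1}=\frac{\mathbf w_t+\mu_t\sigma_t\mathbf x_tf(y_t)}{\|\mathbf w_t+\mu_t\sigma_t\mathbf x_tf(y_t)\|},\qquad c_{t+1}=c_t+\mu_t\,[\,y_tf(y_t)-f'(y_t)-c_t\,]. \tag{4}$$

If the denominator vanishes, $\mathbf w$ is left unchanged. We use the learning rate

$$\mu_t=t^{-2/3}\,(\log(t+2))^{-9/10}, \tag{5}$$

which depends on neither $n$, $f$, nor the sources.

**Table 1. The algorithm**

(i) Choose any unit vector $\mathbf w_1$, and set $c_1=0$.
(ii) At step $t$, read one whitened sample and apply (4) with the rate (5).
(iii) Estimate an IC by $\mathbf w_t^T\mathbf x$.

### 3.2 Conditions on the Learning Function

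Let $\mathcal P$ be a finite set of distributions with zero mean, unit variance, zero third moment, and finite moments of all orders. It may contain both sub-Gaussian and super-Gaussian distributions. Call $f$ *admissible* if it is odd and smooth, and $f$ and each of its derivatives grow at most polynomially. We assume:

**(A1)** $a:=E\{f'''(\nu)\}\ne0$.

**(A2)** For each $P\in\mathcal P$ with non-zero kurtosis, $h_P(1)\neq0$, and the zeros of $h_P$ in $(0,1)$ are simple.

**(A3)** $E\{f(y)^2\}\ge D_{\min}>0$ for every unit-variance linear combination $y$ of independent variables with distributions in $\mathcal P$.

The requirement $h_P(1)\ne0$ is the local stability condition of [7]. The number of zeros of $h_P$ is unrestricted.

Conditions (A1) and (A2) are generic. Let $f_0$ be admissible, satisfy (A1), and have profiles without zeros on $(0,1]$ for the distributions in (A2). Examples are $y^3$, whose profile is $\kappa m^4$, and $\sin(\gamma y)$ for small $\gamma$, whose profile is $-\gamma^3m^4(\kappa/6+O(\gamma^2))$. Apply Sard's theorem to the ratio of the profiles of $f$ and $f_0$. It follows that, for any admissible $f$, the function $f+\lambda f_0$ satisfies (A1) and (A2) for almost every $\lambda$.

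Condition (A3) holds if $f$ vanishes only at the origin, because the possible distributions of $y$ are tight and their limits have unit variance. It also holds if the sources have densities and $f$ vanishes only on a null set, because those limits then have densities. The functions $\tanh(2y)$ and $y\exp(-y^2/2)$ used in [7] satisfy (A1) and (A3).

### 3.3 Global Convergence

**Theorem 1** *Let $f$ be admissible and satisfy (A1)–(A3), and let $\kappa_0,\epsilon>0$. Assume that the data follow (1) with $\mathbf A$ orthogonal, that every source has a distribution in $\mathcal P$, and that $|n^{-1}\sum_i\kappa_i|\ge\kappa_0$. Run (4)–(5) from $c_1=0$ and any unit vector $\mathbf w_1$. Then, with probability $1-o(1)$, there is $\mathbf w_\infty\in\{\pm\mathbf a_1,\dots,\pm\mathbf a_n\}$ such that*

$$\lim_{t\to\infty}\mathbf w_t=\mathbf w_\infty\qquad\text{and}\qquad\|\mathbf w_t-\mathbf w_\infty\|\le\epsilon\quad\text{for all }t\ge n^3 .$$

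*The term $o(1)$ tends to zero as $n\to\infty$, at a rate depending only on $f,\mathcal P,\kappa_0$ and $\epsilon$.*

See Appendix A for the proof.

### 3.4 The Role of the Sign

The next result shows that Theorem 1 covers cases in which optimizing the contrast fails. Recall that the contrast function of [7] is $J_F=|H-E\{F(\nu)\}|$.

**Theorem 2** *Let $f$ be admissible, satisfy (A1), vanish only on a null set, and not be a polynomial. There is a symmetric distribution $P$, with a smooth density and non-zero kurtosis, such that Theorem 1 applies to sources with common distribution $P$, and:*

*(a) For every $n\ge2$, all the mixtures $(\pm\mathbf a_i\pm\mathbf a_j)/\sqrt2$, $i\ne j$, give asymptotically stable equilibria of the averaged differential equations of (4).*

*(b) Replace $\sigma_t$ in (4)–(5) by $+1$, by $-1$, or by $\operatorname{sign}(H(\mathbf w_t)-E\{F(\nu)\})$, which gives stochastic ascent on $J_F$. In each case, the probability of converging to some $\pm\mathbf a_i$ tends to zero as $n\to\infty$, uniformly in $\mathbf w_1$.*

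See Appendix B for the proof.

## 4 Discussion

### 4.1 Why this learning rate?

The following explanation is heuristic. At rate $\mu$, the fluctuations of $m$ near a zero of the profile are of order $\sqrt\mu$. The other sources create an obstacle of width about $1/n$, and the normalization creates one of width about $\mu n$. Noise can cross both when $\mu$ is close to $n^{-2}$. At this rate, a weight first becomes large after about $n^3$ samples. The schedule $t^{-2/3}$ matches these two scales for every $n$ at once. We have not proved that this exponent is necessary.

### 4.2 Limitations

Theorem 1 concerns one neuron and exactly whitened data. Its error probability decreases slowly with $n$, so it gives no numerical guarantee in a particular dimension. Skewed sources are not covered directly. One can instead present the differences $(\mathbf x_{2t}-\mathbf x_{2t-1})/\sqrt2$. They follow (1) with the same $\mathbf A$, symmetric sources and halved kurtoses, and the conditions then refer to these sources.

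## 5 Conclusion

The on-line sign estimate was introduced to stabilize the ICs locally. We have shown that it also removes the barriers on the way to them. For unskewed sources as in Theorem 1, and in high dimensions, this extends the freedom in the choice of the non-linearity from local to global convergence.

## Appendix A: Proof of Theorem 1

### A.1 Preliminaries

Rotate so that $\mathbf A=\mathbf I$, and put $\ell=\log n$. Throughout, $n$ is large, constants depend only on $f,\mathcal P,\kappa_0$, and "w.h.p." means with probability $1-o(1)$. By Rosenthal's inequality, each moment of $\mathbf v^T\mathbf s$ is bounded uniformly over $\|\mathbf v\|\le1$ and $n$.

Put $k_i=a\kappa_i/6$. Changing $f$ to $-f$ reverses $c$ and $\sigma$ and leaves $\mathbf w$ unchanged. We may therefore assume $\sum_ik_i\ge k_0n$, where $k_0=|a|\kappa_0/6$.

Define

$$\tau_t=\sum_{u<t}\mu_u,\qquad T_t=\tau_t/n,\qquad\Lambda_t=n\sum_{u\ge t}\mu_u^2 .$$

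Durations are measured in $\tau$. For $n\le t\le n^4$,

$$T_t\asymp\frac{t^{1/3}}{n\ell^{0.9}},\qquad\Lambda_t\asymp\frac{\ell^{-2.7}}{T_t},\qquad n^2\mu_t\asymp\frac{\ell^{-2.7}}{T_t^2}. \tag{A.1}$$

Let $t_2$ be the first $t$ with $T_t\ge\ell^{-1.6}$. Then $\Lambda_{t_2}\asymp\ell^{-1.1}$. Finally, put

$$G_i(\mathbf w)=E\{s_if(y)-w_if'(y)\},\qquad C(\mathbf w)=E\{yf(y)-f'(y)\}=\sum_iw_iG_i,$$

and $\bar C=1+\sup|C|$, the supremum being over all $\mathbf w$, $n$ and choices of sources.

**Lemma 1** *We have $G_i=k_iw_i^3+O(|w_i|^3\|\mathbf w\|_\infty)$. Let $m=w_i$ and $S=\sum_{j\ne i}w_j^4$. Let $h$ be the profile of $s_i$, and $b(m)=(1-m^2)h(m)/m$. Then*

$$C=h(m)+O(S),\qquad G_i-mC=b(m)+O(S),\qquad h(m)=k_im^4+O(|m|^5).$$

*Proof.* The variable $y'=y-w_is_i$ is independent of $s_i$. Taylor expansion in $w_is_i$, using $E\{s_i^3\}=0$, gives

$$G_i=\tfrac16\kappa_iw_i^3E\{f'''(y')\}+O(w_i^4).$$

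Replacing a source $s_j$ by a Gaussian changes the expectations considered here by $O(w_j^4)$, since the first three moments agree. This is Lindeberg's argument. It yields $E\{f'''(y')\}=a+O(\|\mathbf w\|_\infty^2)$ and $C=h(m)+O(S)$. It also yields $G_i=E\{s_if(y_m)-mf'(y_m)\}+O(S)$. The last expectation equals $h(m)/m$, by Gaussian integration by parts. The expansion of $h$ follows by taking $y'$ Gaussian. ∎

**Lemma 2** *Fix $K_0$ and suppose $\mu_tn\le K_0$. Then*

$$\mathbf w_{t+1}=\alpha_t\mathbf w_t+\mu_t\sigma_t\mathbf G(\mathbf w_t)+\mu_t\boldsymbol\zeta_t+\mu_t^2\mathbf r_t,\qquad\alpha_t=1-\mu_t\sigma_tC(\mathbf w_t)-\tfrac12\mu_t^2nD(\mathbf w_t). \tag{A.2}$$

*Here $D(\mathbf w)=E\{f(y)^2\}+O(n^{-1/2})$, the vector $\mathbf r_t$ is predictable with $\|\mathbf r_t\|_\infty=O(1)$, and $\boldsymbol\zeta_t$ is a martingale difference. With $\boldsymbol\xi=(\mathbf s-y\mathbf w)f(y)$, every unit projection of $\boldsymbol\zeta_t-\sigma_t(\boldsymbol\xi-E\boldsymbol\xi)$ is $O(\mu_tn)$ in every conditional $L^p$ norm.*

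*Proof.* Put $\mathbf q=\mu\sigma f(y)\mathbf s$. If $\|\mathbf q\|\le1/4$, then

$$\|\mathbf w+\mathbf q\|^{-1}=1-\mathbf w^T\mathbf q-\tfrac12\|\mathbf q\|^2+O\big((\mathbf w^T\mathbf q)^2+\|\mathbf q\|^4\big).$$

Thus the new vector is $\mathbf w+\mu\sigma\boldsymbol\xi-\frac12\|\mathbf q\|^2\mathbf w$ plus a remainder. Each unit projection of the remainder has $L^p$ norm $O(\mu^2+\mu^3n+\mu^4n^2)=O(\mu^2)$. The event $\|\mathbf q\|>1/4$ has probability smaller than any fixed power of $\mu$, so it does not affect this bound. Now separate the conditional mean, using $E\boldsymbol\xi=\mathbf G-C\mathbf w$ and setting $D=E\{f(y)^2\|\mathbf s\|^2\}/n$. ∎

**Lemma 3** *Consider at most $n^4$ martingale differences whose conditional moments of each order are bounded by constants. Multiply them by predictable weights, bounded in modulus by deterministic $\omega_u$ with $\sum\omega_u^2\le v^2$ and $\max\omega_u\le n^{-1/10}v$. For $1\le x\le n^{1/20}$, some partial sum exceeds $xv$ in modulus with probability at most $2e^{-x^2/K}+O(n^{-20})$, where $K$ is a constant.*

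*Proof.* Truncate the differences at $n^{1/20}$ and recenter them. The probability of any truncation, and the total recentering relative to $v$, are smaller than any power of $1/n$. Then apply Freedman's inequality [5]. It states that a martingale with increments at most $B$ and total conditional variance at most $V$ ever exceeds $z$ in modulus with probability at most $2\exp(-z^2/(2V+2Bz))$. ∎

In particular, such sums are $O(v\sqrt\ell)$. We use this bound simultaneously for all coordinates and all times up to $n^4$, at a cost in probability of $O(n^{-10})$.

The *filter* of martingale differences $\chi_t$ is defined by $e_{t+1}=(1-\mu_t)e_t+\mu_t\chi_t$, started from zero. For $n\le t\le n^4$ its weights are $O(\mu_t)$ and sum to at most one. Hence

$$E\{e_t^2\}=O(\mu_t),\qquad\text{and}\qquad e_t=O(\sqrt{\mu_t\ell})\ \text{ for all such }t,\text{ w.h.p.} \tag{A.3}$$

From now on, let $\chi_t=y_tf(y_t)-f'(y_t)-C(\mathbf w_t)$. Then $c_t$ is the filter of $\chi_t$ plus a weighted average of past values of $C$. In particular, $|c_t|\le\bar C$ for $n\le t\le n^4$, w.h.p.

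**Lemma 4** *There is $\epsilon_0>0$ with the following property. Suppose that at a stopping time after $t_2$ we have $|c|\le\bar C$ and $|w_i|\ge1-\epsilon_0$, where $\kappa_i\ne0$. Then w.h.p. $\mathbf w_t$ converges to $\pm\mathbf a_i$, and it is within $o(1)$ of its limit at all times after a further duration $\ell$.*

*Proof.* By symmetry, take $w_i>0$ and $h(1)>0$. Put $U=1-w_i$. Both $G_i$ and $C$ equal $h(1)+O(\sqrt U)$, and $C=w_iG_i+O(U^2)$. By (A.2),

$$\Delta U=-2\mu\sigma U\,[h(1)+O(\sqrt U)]+\Delta N,\qquad\Delta c=\mu\,[h(1)+O(\sqrt U)-c]+\Delta N'.$$

The increments of $N$ and $N'$ have conditional means $O(\mu^2n)$ and variances $O(\mu^2)$. Since $\Lambda_{t_2}\to0$, both processes converge almost surely, and w.h.p. their total oscillation is $o(1)$.

Choose $U_1>0$ so that the $O(\sqrt U)$ terms are at most $h(1)/2$ for $U\le U_1$. As long as $U\le U_1$, we have $c\ge h(1)/4$ at all times after a constant duration $\tau'$. Before that, $U\le e^{3h(1)\tau'}\epsilon_0+o(1)$, which is less than $U_1/2$ if $\epsilon_0$ is small. Afterwards, $\Delta U\le-\mu h(1)U+\Delta N$. Summation by parts shows that $U$ stays below $U_1$, is $o(1)$ after a duration $\ell$, and tends to zero. ∎

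We decrease $\epsilon_0$ so that no profile in (A2) vanishes on $[1-2\epsilon_0,1]$.

### A.2 Forgetting the Initial Point

This subsection holds for any predictable signs $\sigma_t$.

Let $L_0$ satisfy $|G_i-w_iC|\le L_0|w_i|$, and put $K_0=8(L_0+1)/D_{\min}$. Let $t_0=n^{3/2-o(1)}$ be the first $t$ with $\mu_tn\le K_0$, and put $t_1=2t_0$. On $[t_0,t_1]$ we have $\mu_tn\ge K_0/2$ and $D\ge D_{\min}/2$. Therefore (A.2) reads

$$w_{t+1,i}=\gamma_{t,i}w_{t,i}+\mu_t\zeta_{t,i}+O(\mu_t^2),\qquad1-O(\mu_t)\le\gamma_{t,i}\le1-\mu_t .$$

Let $e_t$ be the filter of $\zeta_{t,i}$, started at $t_0$. Then

$$|w_{t+1,i}-e_{t+1}|\le(1-\mu_t)|w_{t,i}-e_t|+O(\mu_t)(|e_t|+\mu_t).$$

The interval has duration $n^{1/2-o(1)}$. By (A.3), $\|\mathbf w_{t_1}\|_\infty=O(\sqrt{\ell/n})$.

Put $\mathbf z_t=\sqrt n\,\mathbf w_t$ and $D_0=E\{f(\nu)^2\}$. Define

$$\beta_{u,t}=\prod_{u<j<t}\big(1-\tfrac12\mu_j^2nD_0\big),\qquad\mathbf g_t=\sum_{t_1\le u<t}\beta_{u,t}\sqrt n\,\mu_u\boldsymbol\zeta_u .$$

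The squared weights in $\mathbf g_t$ sum to $O(1)$, so Lemma 3 gives $\|\mathbf g_t\|_\infty=O(\sqrt\ell)$. While $\|\mathbf z_u\|_\infty=O(\sqrt\ell)$, we have $C=O(\ell/n)$ and $D=D_0+O(n^{-1/2})$. Lemmas 1 and 2 then give, for $t\le t_2$,

$$z_{t,i}=g_{t,i}+\beta_{t_1-1,t}\,z_{t_1,i}+\sum_{t_1\le u<t}\beta_{u,t}\mu_u\sigma_u\Big[\frac{k_iz_{u,i}^3}{n}-C(\mathbf w_u)z_{u,i}\Big]+O(n^{-1/3}). \tag{A.4}$$

The sum is $O(T_{t_2}\ell^{3/2})=O(\ell^{-0.1})$. By induction, outside an event of probability $O(n^{-10})$,

$$\|\mathbf z_t\|_\infty=O(\sqrt\ell)\qquad(t_1\le t\le t_2). \tag{A.5}$$

The second term in (A.4) is $O(1/n)$ once $t\ge2t_1$.

Write $\mathbf g=\mathbf g_{t_2}$. We claim that $z_{u,i}-g_i=O(\ell^{-0.1}+\sqrt{\ell\Lambda_u})$. For $\Lambda_u\ge1$ this follows from (A.5). For $\Lambda_u<1$ it follows from (A.4) and Lemma 3, applied to the noise between $u$ and $t_2$. Hence replacing $z_{u,i}$ by $g_i$ in the sum in (A.4) costs

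$$O(\ell)\int_0^{\ell^{-1.6}}\big(\ell^{-0.1}+\ell^{-0.85}T^{-1/2}\big)\,dT=O(\ell^{-0.65}).$$

Thus there are random numbers $B_1=O(\ell^{-0.6})$ and $B_2=O(\ell^{-1.6})$, *the same for all $i$*, with

$$z_{t_2,i}=g_i\,(1+B_1+B_2k_ig_i^2)+O(\ell^{-0.65}). \tag{A.6}$$

### A.3 The Weights at Time $t_2$

We compare $\mathbf g$ with a Gaussian vector, using the smoothing method of Yurinskii [15]. Let $\omega_u=\beta_{u,t_2}\sqrt n\,\mu_u$. Telescoping gives $v_n:=D_0\sum\omega_u^2=1+o(1)$. The weights with $\Lambda_u\ge\ell^2$ are smaller than any power of $1/n$. For the remaining ones, $\mu_u\le n^{-2+o(1)}$ and $\omega_u\le n^{-3/2+o(1)}$.

Let $\boldsymbol\Delta_u$ be the conditional covariance of $\boldsymbol\zeta_u$ minus $D_0\mathbf I$. Each of its rows has norm $O(\|\mathbf w_u\|_\infty+\mu_un)$. Indeed, $E\xi_i=O(|w_i|)$. For a unit vector $\mathbf v$, replacing $y$ by $y-w_is_i$ gives $E\{\xi_i\,\mathbf v^T\boldsymbol\xi\}=v_iD_0+O(\|\mathbf w\|_\infty)$.

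Let $\mathcal E$ be a Borel set, and let $\mathcal E^\delta$ be its $\delta$-neighbourhood in the maximum norm. Put $\phi_0(\mathbf x)=(1-\ell\operatorname{dist}_\infty(\mathbf x,\mathcal E^{1/\ell}))_+$, and let $\phi$ be its convolution with $N(0,\ell^{-4}\mathbf I)$. Then $\phi=1-o(1)$ on $\mathcal E$, and $\phi=o(1)$ outside $\mathcal E^{3/\ell}$. Since $\|\nabla\phi_0\|_1\le\ell$, Gaussian integration by parts gives

$$|\operatorname{tr}(\boldsymbol\Delta\nabla^2\phi)|=O(\ell^{3.5})\max_i\|\text{row}_i\,\boldsymbol\Delta\|,\qquad|\partial_{\mathbf v}^3\phi|\le2\ell^5\|\mathbf v\|_\infty\|\mathbf v\|^2 .$$

Replace the $\boldsymbol\zeta_u$ by independent $N(0,D_0\mathbf I)$ vectors, one at a time and starting from the last. By Taylor's formula and (A.5), $E\{\phi(\mathbf g)\}$ changes in total by at most

$$O(\ell^{3.5})\sum\omega_u^2\,E\{\|\mathbf w_u\|_\infty+\mu_un\}+n^{1+o(1)}\sum\omega_u^3=n^{-1/2+o(1)} .$$

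Therefore $\Pr(\mathbf g\in\mathcal E)\le\Pr(\mathbf Z\in\mathcal E^{3/\ell})+o(1)$, uniformly in $\mathcal E$, where $\mathbf Z\sim N(0,v_n\mathbf I)$. In particular, if $\mathbf Z$ lies in a set w.h.p., then $\mathbf g$ lies within $4/\ell$ of that set w.h.p.

Write $z_i=z_{t_2,i}$ and $X_i=k_iz_i^2$. Let $M=X_*$ be the largest of the $X_i$, and let $d_i=M-X_i$ for $i\ne*$. We claim that, for a constant $\lambda$, w.h.p.:

**(G1)** $\|\mathbf z\|_\infty=O(\sqrt\ell)$ and $M\asymp\ell$.

**(G2)** $\sum z_i^4\le4n$ and $\sum k_iz_i^4\ge2k_0n$. At most $n\ell^{-5}$ indices have $|z_i|>\ell^{0.4}$.

**(G3)** $d_i\ge\ell^{-0.01}$ for $i\ne*$, and $\sum_{i\ne*}e^{-\lambda d_i}\le\ell$.

First consider $\mathbf Z$ in place of $\mathbf z$. Properties (G1) and (G2) hold with room to spare, by Gaussian tail bounds and the law of large numbers. Here we use that a positive fraction of the $k_i$ exceed $k_0/2$.

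For (G3), note that the positive $k_i$ are bounded below, since $\mathcal P$ is finite. Hence the hazard rates of the corresponding $X_i$ on $[1,\infty)$ are at most a constant $\lambda_0$. Condition on $M_i=\max_{j\ne i}X_j$. The density of $X_i$ at a point $M_i-x\ge1$, with $x\ge0$, is at most $\lambda_0e^{\lambda_0x}\Pr(X_i>M_i\mid M_i)$. Also $\sum_i\Pr(X_i>M_i)\le1$. So the expected number of $i\ne*$ with $X_i\ge1$ and $d_i\in dx$ is at most $\lambda_0e^{\lambda_0x}dx$. Indices with $X_i<1$ have $d_i\gtrsim\ell$. Markov's inequality now gives (G3) for large $\lambda$, even with $2\ell^{-0.01}$ and $\lambda/2$ in place of $\ell^{-0.01}$ and $\lambda$.

Finally, pass to $\mathbf z$ by (A.6). Each coordinate changes by $o(1)(1+|Z_i|)$. Each $k_iZ_i^2$ is mapped, up to an error $O(\ell^{-0.15})$, by the function $x\mapsto x(1+B_1+B_2x)^2$. Its derivative is $1+o(1)$ for $x=O(\ell)$. This proves the claim.

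### A.4 One Weight Wins

Condition on the past at $t_2$, assume (G1)–(G3), and put $d_*=\ell^{-0.01}$. Define

$$\Pi_t=\prod_{t_2\le u<t}\alpha_u,\qquad\mathbf v_t=\frac{\sqrt n\,\mathbf w_t}{\Pi_t},\qquad\Theta_t=\sum_{t_2\le u<t}\frac{2\mu_u\sigma_u\Pi_u^3}{n\Pi_{u+1}} .$$

Let $t_3$ be the first $t\ge t_2$ at which

$$\|\mathbf w_t\|_\infty\ge n^{-1/5},\quad\text{or}\quad T_t\ge6/M,\quad\text{or}\quad\Pi_t\notin[\tfrac12,2],\quad\text{or}\quad C(\mathbf w_t)<k_0/n .$$

We show that w.h.p. only the first alternative occurs. The estimates below hold for $t_2\le t\le t_3$.

*The sign.* After an initial duration $\ell^2$, the weighted average of $C$ in $c_t$ exceeds $k_0/(2n)$. Then $\sigma_t=-1$ requires the filter of $\chi$ to exceed $k_0/(2n)$ in modulus. By (A.3), this has probability $O(n^2\mu_t)$. The expected amount of $T$ spent with $\sigma_t=-1$ is therefore $O(\Lambda_{t_2})=O(\ell^{-1.1})$. Since $\frac25\le\sigma\Delta\Theta/\Delta T\le10$, w.h.p.

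$$\tfrac25(T_t-T_{t_2})-O(\ell^{-1.05})\le\Theta_t\le10\,T_t . \tag{A.7}$$

*The noise.* Let $R_{t,i}=\sum_{t_2\le u<t}\sqrt n(\mu_u\zeta_{u,i}+\mu_u^2r_{u,i})/\Pi_{u+1}$ and $\rho_i=\max_t|R_{t,i}|$. Apply Lemma 3 with $v\asymp\ell^{-0.55}$. W.h.p., for all $i$,

$$\rho_i=O(\ell^{-0.05})\qquad\text{and}\qquad\rho_i\le\ell^{-0.51}d_i . \tag{A.8}$$

Indeed, the second bound fails with probability at most $2\exp(-\ell^{0.08}d_i^2/K)+O(n^{-20})$. By (G3), the sum of these probabilities is $o(1)$.

*The coordinates.* Put $\bar v_{t,i}=v_{t,i}-R_{t,i}$. By Lemmas 1 and 2,

$$\Delta\bar v_i=\tfrac12\,[\,k_i\Delta\Theta+O(n^{-1/5})\Delta T\,]\,(\bar v_i+R_i)^3 .$$

Suppose first that $|z_i|\le\ell^{0.4}$. Since $T_t=O(1/\ell)$, induction gives $v_{t,i}=z_i+o(1)(1+|z_i|)$, uniformly in $i$.

For the other indices, the relative change of $\bar v_i$ in one step is $O(n^{3/5}\Delta T)=o(1)$. As long as $|\bar v_i|\gtrsim|z_i|$,

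$$\Delta(\bar v_i^{-2})=-k_i\Delta\Theta+O(\rho_i/|z_i|+n^{-1/5})\,\Delta T .$$

Summing, and multiplying by $z_i^2$, we obtain

$$z_i^2/\bar v_{t,i}^2=1-X_i\Theta_t+O(\rho_i/\sqrt\ell+n^{-1/5}). \tag{A.9}$$

The right side is bounded by a constant, which preserves $|\bar v_i|\gtrsim|z_i|$ by induction. By (A.8), the error term is both $o(1)$ and $o(d_i/M)$.

For $i=*$, positivity of the left side of (A.9) gives $M\Theta_t\le1+o(d_*/M)$. Together with (A.7), this gives $T_t\le(5+o(1))/M$, which excludes the second alternative.

For $i\ne*$, the right side of (A.9) is then at least $d_i/(2M)$ if $X_i\ge0$. If $X_i<0$, it is at least $1/2$, by (A.7). Hence $v_{t,i}^2=O(\ell^{2.01})$. By (G2), the indices $i\ne*$ with $|z_i|>\ell^{0.4}$ contribute only $o(n)$ to sums of squares or fourth powers. Thus

$$\max_{i\ne*}v_i^2=O(\ell^{2.01}),\qquad\sum_{i\ne*}v_i^2=(1+o(1))n,\qquad\sum_{i\ne*}v_i^4\le(4+o(1))n, \tag{A.10}$$

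and $\sum_{i\ne*}k_iv_i^4\ge(2-o(1))k_0n$.

The bounds on $R_*$ and on the relative steps give $|w_*|\le2n^{-1/5}$ up to and including $t_3$. Since $\|\mathbf w\|=1$, it follows that $\Pi_t=1+o(1)$. Since $k_*>0$, Lemma 1 gives $C\ge(2-o(1))k_0/n$. This excludes the last two alternatives.

Therefore $n^{-1/5}\le|w_{t_3,*}|\le2n^{-1/5}$. Now (A.9) gives $M\Theta_{t_3}=1+o(1)$, and (A.7) and (A.1) give

$$T_{t_3}\asymp1/\ell,\qquad\mu_{t_3}\asymp n^{-2}\ell^{-0.7}. \tag{A.11}$$

### A.5 A Deterministic System in Two Variables

Let $h$ and $b$ be the functions of Lemma 1 for the winning source, and put $k=k_*>0$. A *$\delta$-path* is a pair of Lipschitz functions $m(\tau),c(\tau)$, with $|c|\le\bar C+1$ and a sign $\sigma(\tau)=\pm1$, such that almost everywhere

$$|m'-\sigma b(m)|\le\delta,\qquad|c'-h(m)+c|\le\delta,\qquad\sigma=\operatorname{sign}c\ \text{ if }|c|>\delta .$$

Fix $\bar m\le1/2$ such that $km^4/2\le h(m)\le2km^4$ on $(0,\bar m]$.

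**Lemma 5** *There is a constant $K_1$ with the following property. If $\delta\le n^{-0.9}$, a $\delta$-path starting at $m_0\in[n^{-1/5},\bar m]$ exceeds $\bar m$ within a duration $O(m_0^{-2})$, and stays above $m_0/K_1$ until then.*

*Proof.* Let $\tau'=5\log(1/m_0)+K'\le(5+K')m_0^{-2}$. For either sign, $|(m^{-2})'|\le6k$. So $m\ge m_0/K_1$ up to time $\tau'$, where $K_1^2=1+6k(5+K')$. Note that $\delta=o(m_0^4)$. Consequently, if $K'$ is large,

$$c(\tau')\ge(1-e^{-\tau'})\frac k3\Big(\frac{m_0}{K_1}\Big)^4-(\bar C+1)m_0^5e^{-K'}>\delta .$$

From then on, $c>\delta$ is preserved and $m'\ge km^3/5$, until $m$ exceeds $\bar m$. ∎

Put $\underline m=\bar m/(2K_1)$ and $J=[\underline m/2,\,1-\epsilon_0/2]$. By (A2), $h$ has finitely many zeros $\hat m_1<\hat m_2<\cdots$ in $(0,1)$, possibly none. Let $d(m)$ be the smaller of $1$ and the distance from $m$ to these zeros, and let $\varepsilon(m)=\operatorname{sign}h(m)$. The zeros are simple, so there is $L\ge2$ with

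$$d/L\le|h|\le Ld,\qquad d/L\le|b|\le Ld\qquad\text{on }J .$$

Put $K_2=100L^2$ and $K_3=2LK_2$. *Box $j$* is the set $|m-\hat m_j|\le K_2\delta$, $|c|\le K_3\delta$. A state is *climbing* if $d(m)\ge K_2\delta/2$ and $\varepsilon(m)c\ge2\delta$.

**Lemma 6** *For small $\delta$, the following hold for $\delta$-paths as long as $m\in J$.*

*(a) From any state, a box or a climbing state is reached within a duration $O(\log(1/\delta))$.*

*(b) From a climbing state, $m$ does not fall below its initial value before the box of the next zero above is reached. This takes a duration $O(\log(1/\delta))$. If there is no zero above, $m$ leaves $J$ within such a duration.*

*(c) There is a constant $K_4$ with the following property. Start in box $j$ enlarged by a factor $3$, and add $K_4\delta$ to $m'$ for a duration in $[1,2]$. The final state is climbing, with $\hat m_j+4K_2\delta\le m\le\hat m_j+O(\delta)$.*

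*Proof.* (a) Suppose that $|c|\le2\delta$ at some time, outside the boxes. Then $d>K_2\delta$, and $d\ge K_2\delta/2$ persists for a duration $1/(4L)$. During this time, $(\varepsilon c)'\ge47L\delta$ while $\varepsilon c\le2\delta$. So a climbing state is reached.

Otherwise $|c|>2\delta$ throughout, and $\sigma$ is constant. At a state that is not climbing, either $d<K_2\delta/2$ or $\varepsilon=-\sigma$. In both cases $|c|'\le-|c|+LK_2\delta$. After a duration $O(\log(1/\delta))$, we therefore have $|c|\le K_3\delta$. Outside the boxes this forces $d>K_2\delta$, and hence $|c|'\le-(K_2/L-1)\delta$. This can last only for a bounded duration.

(b) While $d\ge K_2\delta/2$, the inequality $\varepsilon c\ge2\delta$ is preserved, and $m'\ge d/(2L)$. Thus $m$ leaves $J$, or comes within $K_2\delta/2$ of the next zero, in the stated duration. In the second case, while $|c|>\delta$, the sign is unchanged and the drift points inwards at both ends of this neighbourhood. So $m$ stays in it, and $|c|'\le-|c|+LK_2\delta$. The box is then reached within a further duration $O(\log(1/\delta))$.

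(c) Put $x=m-\hat m_j$ and $\eta=K_4\delta$, with $K_4\ge16LK_2$. Gronwall's inequality gives $x=O(\delta)$. For either sign, $x'\ge\eta/2$ when $|x|\le\eta/(4L)$. Hence $x\ge-3K_2\delta$ throughout, and $x\ge\eta/(4L)$ from time $1/2$ on. Let $\varepsilon$ be the sign of $h$ just above $\hat m_j$. At the final time,

$$\varepsilon c\ge-(3K_3+3LK_2+1)\,\delta+(1-e^{-1/2})\frac{\eta}{4L^2}.$$

This exceeds $2\delta$ if $K_4$ is large. ∎

### A.6 Crossing the Zeros

Condition on the past at $t_3$. Since $f$ is odd, we may change the sign of $\mathbf w$ so that $m_t:=w_{t,*}$ is positive at $t_3$. Put $S_t=\sum_{i\ne*}w_{t,i}^4$. Let $t_4$ be the first $t\ge t_3$ at which one of the following holds:

(i) $|m_t|\ge1-\epsilon_0$;
(ii) $S_t>5/n$ or $|c_t|>\bar C$;
(iii) $m_t<\underline m$ and $\tau_t-\tau_{t_3}\ge n^{1/2}$;
(iv) $\tau_t-\tau_{t_3}\ge n^{0.9}$.

Up to $t_4$, we have $\mu_t\asymp n^{-2}\ell^{-0.7}$ by (A.11). We show that each of (ii)–(iv) has probability $o(1)$.

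*Excluding (ii).* The bound on $c_t$ was noted after (A.3). Continue $\Pi_t$ and $\mathbf v_t$ up to $t_4$, stopping earlier if $\Pi_t\notin[\sqrt{\epsilon_0}/2,2]$ or $\max_{i\ne*}|v_{t,i}|>\ell^2$. For $i\ne*$, the drift changes $v_i$ by $O(n^{-0.1}\ell^6)$. By Lemma 3, the noise changes it by $O(n^{-0.05}\sqrt\ell)$. Thus (A.10) persists, and normalization gives $\Pi_t^2=(1+o(1))(1-m_t^2)$. W.h.p. single steps of $m_t$ are $o(1)$, so $1-m_t^2\ge\epsilon_0$ up to $t_4$. Hence the earlier stop does not occur, and $S_t\le(4+o(1))/n$.

*Reduction to $\delta$-paths.* Before $t_4$, Lemmas 1 and 2 give

$$\Delta m=\mu\,[\,\sigma b(m)+O(1/n)+\zeta_*\,],\qquad\Delta c=\mu\,[\,h(m)-c+O(1/n)+\chi\,]. \tag{A.12}$$

Subtract from $m_t$ and $c_t$ the filters of $\zeta_{t,*}$ and $\chi_t$, started at any chosen time, and interpolate linearly in $\tau$. This removes the martingale terms from (A.12). The functions $b$ and $h$ are Lipschitz on the relevant range. So, if both filters are bounded by some $\delta'\in[1/n,n^{-0.95}]$, the result is an $O(\delta')$-path within $\delta'$ of $(m_t,c_t)$.

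*Excluding (iii).* Start the filters at $t_3$. By (A.3), w.h.p. we obtain an $n^{-0.9}$-path up to $t_4$. By Lemma 5, it reaches $\bar m$ within a duration $O(n^{0.4})$, unless $t_4$ comes first. Applying Lemma 5 to each later excursion below $\bar m$ shows that $m_t\ge\underline m$ from then on.

*Excluding (iv).* Call an interval of duration $\ell^2$ that starts after $\tau_{t_3}+n^{1/2}$ an *attempt*. We prove that, for every past with $t_4$ not yet reached,

$$\Pr(t_4\text{ occurs during the attempt})\ge\exp(-O(\ell^{0.7})). \tag{A.13}$$

There is room for $n^{0.8}$ successive attempts before (iv), so (A.13) excludes (iv).

To prove (A.13), we change the distribution of the samples. For each zero $\hat m_j$, let $y=\hat m_js_*+\sqrt{1-\hat m_j^2}\,\nu$, and put

$$\xi^\circ=(s_*-\hat m_jy)f(y),\qquad\chi^\circ=yf(y)-f'(y).$$

Given $y$, the variable $s_*$ is non-degenerate, and $f(y)\ne0$ with positive probability. Hence $\xi^\circ$ is not a linear combination of $1$ and $\chi^\circ$. Bounded continuous functions are dense in $L^2$, so there is a bounded continuous $\psi_j(s_*,y)$ with

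$$\operatorname{Cov}(\psi_j,\xi^\circ)=1,\qquad\operatorname{Cov}(\psi_j,\chi^\circ)=0 .$$

By the central limit theorem and the moment bounds, these identities hold up to $o(1)$ for the actual output whenever $m_t=\hat m_j+o(1)$ and $S_t\le5/n$.

Let $\delta=K_5/n$. Here $K_5\ge1$ is chosen so that (A.12), with filters and additional drift errors at most $1/n$, gives a $\delta$-path. Define a measure $Q$ on the samples of the attempt as follows. The first time that $(m_t,c_t)$ is in box $j$ enlarged by a factor $2$, with no push in progress, start *push $j$*. It lasts until $\tau$ has advanced by at least one, or until $t_4$. During the push, draw each sample with the density

$$1+K_4\delta\,\sigma_t\,\big(\psi_j(s_*,y)-E\{\psi_j(s_*,y)\}\big)$$

relative to its original distribution. Each $j$ is pushed at most once, and at all other times the distribution is unchanged. The pushes comprise $O(1/\mu)$ steps, each with relative entropy $O(\delta^2)$. The relative entropy of $Q$ with respect to the original measure is therefore

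$$\mathrm{KL}=O(\delta^2/\mu)=O(\ell^{0.7}).$$

Under $Q$, recenter $\zeta_{t,*}$ and $\chi_t$, and start their filters at the beginning of the attempt. Both filters stay below $1/n$ throughout, with $Q$-probability $1-o(1)$. To see this, divide the attempt into $O(\ell^2)$ blocks of about unit duration. On each block, a filter is a bounded deterministic factor times a martingale with $v=O(\sqrt\mu)$. Lemma 3, with $x\asymp\ell^{0.35}$, bounds the failure probability for the block by $2\exp(-\ell^{0.7}/K)+O(n^{-20})$.

Work on this event. During push $j$, the conditional means of $\zeta_*$ and $\chi$ are $O(\delta)$, so Gronwall's inequality gives $m_t=\hat m_j+O(\delta)$. By Lemma 2 and the choice of $\psi_j$, these means are then $K_4\delta+o(1/n)$ and $o(1/n)$, respectively. We thus obtain a $\delta$-path, with $K_4\delta$ added to $m'$ during the pushes. A visit of this path to box $j$ triggers push $j$ if it has not yet occurred, and that push starts with the path in the box enlarged by a factor $3$.

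Suppose that $t_4$ does not occur during the attempt. Then the path stays in $J$. By Lemma 6(a) and (b), a push begins within a duration $O(\ell)$. By Lemma 6(c) and (b), every push is followed within a duration $O(\ell)$ by a push at the next higher zero. There are only finitely many zeros, and the attempt has duration $\ell^2$. This is a contradiction.

Hence the event $\mathcal S$ in (A.13) has $Q(\mathcal S)\ge1/2$. The data-processing inequality gives

$$\mathrm{KL}\ge Q(\mathcal S)\log\frac1{\Pr(\mathcal S)}-\log2,$$

which proves (A.13).

It follows that w.h.p. $|w_{t_4,*}|\ge1-\epsilon_0$ and $|c_{t_4}|\le\bar C$, with $T_{t_4}=O(1/\ell)$. At $t=n^3$ we have $T_t\asymp\ell^{-0.9}$, so a duration much longer than $\ell$ has passed since $t_4$. Lemma 4 completes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 2

*The sources.* Take $\mathbf A=\mathbf I$. Expand $F=\sum_jF_j\mathrm{He}_j$ in Hermite polynomials. Infinitely many $F_j$ are non-zero, $F_0=E\{F(\nu)\}$, and $F_4=a/24\ne0$. For an even function $p$, put

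$$p_j=E\{p(\nu)\mathrm{He}_j(\nu)\},\qquad\varphi(m)=\sum_{j\ge4}F_jp_jm^j,\qquad\rho=2^{-1/2}.$$

The seven quantities $p_0,p_2,p_4,\varphi(1),\varphi'(1),\varphi'(\rho),\varphi''(\rho)$ are continuous linear functionals of $p$ in the Gaussian $L^2$ space. They are linearly independent. Indeed, a non-trivial combination of the sequences $1$, $j$, $j\rho^j$, $j^2\rho^j$ vanishes for only finitely many $j$. By density, there is a smooth even $p$ of compact support with

$$p_0=p_2=0,\quad F_4p_4>0,\quad\varphi(1)<0,\quad\varphi'(1)<0,\quad\varphi'(\rho)>0,\quad\varphi''(\rho)<0 .$$

Add a small positive multiple of $\mathrm{He}_4$ to $p$. This preserves the conditions, and $p$ remains bounded below. By Sard's theorem applied to $\varphi'(m)/m^3$, the multiple can be chosen so that the zeros of $\varphi'$ in $(0,1)$ are simple.

For small $\epsilon>0$, let $P$ have density $1+\epsilon p$ relative to the standard Gaussian. It is symmetric, with unit variance and kurtosis $\epsilon p_4\ne0$. Mehler's formula and (3) give

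$$E\{F(y_m)\}=F_0+\epsilon\varphi(m),\qquad h_P(m)=\epsilon m\varphi'(m).$$

Hence (A2) holds. Condition (A3) holds by Section 3.2, so Theorem 1 applies. Note also that $k=4\epsilon F_4p_4>0$ and $H(\pm\mathbf a_i)=F_0+\epsilon\varphi(1)<F_0$.

*Proof of (a).* The averaged equations are

$$\mathbf w'=\operatorname{sign}(c)\,(\mathbf G-C\mathbf w),\qquad c'=C-c,$$

and $\mathbf G-C\mathbf w$ is the gradient of $H$ on the sphere. For $\mathbf w=\mathbf a_1\cos\theta+\mathbf a_2\sin\theta$,

$$H=F_0+\epsilon\,[\varphi(\cos\theta)+\varphi(\sin\theta)]+\epsilon^2H_2(\theta),$$

where $H_2$ is smooth and does not depend on $n$. The point $\theta=\pi/4$ is stationary by symmetry. For small $\epsilon$, at this point

$$\partial_\theta^2H=\epsilon\,[\varphi''(\rho)-2\rho\varphi'(\rho)]+O(\epsilon^2)<0,\qquad C=2\epsilon\rho\varphi'(\rho)+O(\epsilon^2)>0 .$$

By independence, the Hessian on the sphere equals $-C$ in each direction $\mathbf a_j$ with $j\ge3$, and has no mixed terms. So the point is a non-degenerate local maximum of $H$ with $C>0$, and the equilibrium $(\mathbf w,C(\mathbf w))$ is asymptotically stable. The other mixtures follow by symmetry.

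*Proof of (b).* Lindeberg's replacement, carried to fourth order, gives

$$H(\mathbf w)=F_0+\frac k4\sum_iw_i^4\,\big(1+O(\|\mathbf w\|_\infty)\big).$$

Hence there are constants $m_0\in(0,1/4)$ and $\eta>0$ such that $H\ge F_0+\eta$ on the shell $m_0\le\|\mathbf w\|_\infty\le2m_0$. The bound (A.5) holds for any predictable signs. So w.h.p. $\|\mathbf w_{t_2}\|_\infty=o(1)$ and $H(\mathbf w_{t_2})=F_0+o(1)$.

The gradient and Hessian of $H$ have bounded norms on the unit ball. By Lemma 2, $E\sum_{t\ge t_2}\|\Delta\mathbf w_t\|^2=O(\Lambda_{t_2})=o(1)$. Taylor's formula, Lemma 2 and Doob's inequality therefore show that, w.h.p., all steps after $t_2$ are $o(1)$ and

$$H(\mathbf w_t)-H(\mathbf w_u)=\sum_{u\le j<t}\mu_j\sigma_j\,\|\mathbf G(\mathbf w_j)-C(\mathbf w_j)\mathbf w_j\|^2+o(1),$$

uniformly over $t_2\le u<t<\infty$.

To converge to an IC, the weight vector must enter the shell. If $\sigma_t\equiv-1$, then $H\le F_0+o(1)$ forever, so it never does. For the other two choices, $\sigma_t=+1$ whenever $H>F_0$. After entering the shell, $H$ therefore stays above $F_0+\eta-o(1)$ forever. Since $H(\pm\mathbf a_i)<F_0$, convergence to an IC is impossible in each case. ∎
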